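# On the Complexity of Emergent Conventions: a classification of symmetric games under payoff feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long a population needs to reach a desirable convention when its common update rule is chosen as well as possible. Random pairs out of $n$ agents play a fixed symmetric two-person game. An agent sees only its own actions and payoffs, and the agents share no names for the actions. They may randomize and use unlimited memory, they know $n$, and they have a clock that ticks once every $n$ meetings. In this setting we divide all games, by explicit conditions on the payoff matrix, into three classes. In the first, $\Theta(n\log n)$ meetings are necessary and sufficient. In the second, every rule needs $n^{1+c}$ meetings for some $c>0$, and $n^2\,\mathrm{polylog}\,n$ meetings suffice. In the third, no rule succeeds. The rules attaining the upper bounds need not know the payoffs. We also show that, up to logarithmic factors, cooperation in the prisoners' dilemma with win/lose feedback costs $n^2$ meetings, and that for every rational $\beta\in(1,3/2]$ some game costs $n^\beta$.

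## 1 Introduction

A population of programs, robots or people often has to settle on one way of doing something when nobody is in a position to announce it. Shoham and Tennenholtz [17] proposed a spare model of this situation. Agents meet in random pairs and play a game. Their update rule is *local*, in that it uses only personal experience, and *oblivious*, in that it attaches no meaning to the names of agents or actions.

They asked when a desirable convention emerges, and how quickly. They showed that one rule, *highest cumulative reward* (HCR), eventually succeeds in a class of two-action games, and that every rule needs $\Omega(n\log n)$ meetings. In their simulations coordination came close to this bound, while cooperation was impractically slow. They found the behavior too sensitive to the details of the game to draw a general conclusion.

This leaves open whether a slow convention is the fault of the rule or of the game. We therefore put both questions to the game, and allow the best possible rule. Throughout, the game is fixed, symmetric and has two players, and $n$ grows. Rules may randomize, may know $n$, and may consult a clock that ticks every $n$ meetings.

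Informally, our findings are these:

- A convention can emerge unless its action has an exact duplicate.
- The $n\log n$ bound is attainable precisely when the game either singles out the action or lets the population amplify its own random fluctuations until the action stands out.
- Every other convention is slower by a power of $n$, whatever the rule.
- Up to logarithmic factors, the hardest attainable convention is cooperation among agents who learn only whether they won or lost.

In more technical terms:

- Theorem 1 classifies all games. The criterion for $\Theta(n\log n)$ combines equitable partitions with a nilpotency condition. For a game with $s$ actions, no complexity lies strictly between the orders $n\log n$ and $n^{1+1/(4s)}$, and no finite complexity exceeds $n^2\,\mathrm{polylog}\,n$.
- Theorem 2 gives a lower bound of $\Omega(n^2/\log^3 n)$ for every rule in a class of games that includes win/lose cooperation.
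- Theorem 3 shows that every rational exponent in $(1,3/2]$ occurs.
- Theorem 4, the source of the lower bounds, is a mean-field estimate. It is uniform over all rules and stays informative for almost $n^2$ meetings.

## 2 Games, conventions, and closed partitions

### 2.1 Games and conventions

**Definition 1 [game]:** A game $g$ consists of a set $S$ of $s\ge2$ actions and a function $u:S\times S\to\mathbb R$. An agent that plays $a$ against $b$ receives $u(a,b)$. The *row* of $a$ is $u(a,\cdot)$ and its *column* is $u(\cdot,a)$. Two distinct actions are *twins* if they have the same row and the same column.

**Definition 2 [acceptable convention]:** A *convention* is the use of a single action by all agents. Given a threshold $\theta$, the action $a$ is *acceptable* if $u(a,a)>\theta$.

When $\theta$ is the maximin value $\max_a\min_b u(a,b)$, these are the conventions called *rational* with respect to maximin in [17]. When $\theta$ is just below $\max_a u(a,a)$, they are the best conventions. They need not be Nash equilibria.

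**Example 1 [coordination]:** $u(a,b)=1$ if $a=b$, and $u(a,b)=-1$ otherwise.

**Example 2 [cooperation]:** The prisoners' dilemma of [17], and the game seen by an agent that notices only the sign of its payoff, are

$$u=\begin{pmatrix}1&-3\\3&-2\end{pmatrix},\qquad \operatorname{sign}u=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$

We call the second game *win/lose cooperation*. In both games the first action is the only rational convention.

### 2.2 Closed partitions

For each payoff value $v$, let $A_v$ be the 0/1 matrix with $A_v(a,b)=1$ iff $u(a,b)=v$. If the population plays the distribution $p$, then $(A_vp)(a)$ is the chance that $a$ pays $v$.

Given a partition $P$ of $S$, let $V_P\subseteq\mathbb R^S$ be the space of vectors constant on each block. For a block $B$, let $E_B$ set the coordinates outside $B$ to zero. The matrices $E_BA_v$ are the *letters* of $P$.

**Definition 3 [closed partition]:** $P$ is *equitable* if every letter maps $V_P$ into $V_P$. It is *closed* if, in addition, every product of $s-1$ letters maps all of $\mathbb R^S$ into $V_P$.

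Equitability says that actions in one block look alike as long as the population spreads evenly within blocks. The second condition says that, to first order, an uneven spread dies out after it has been passed on a few times.

**Definition 4 [prominent action]:** An action is *prominent* if it forms a block by itself in every closed partition.

This can be checked by a finite computation. An action whose multiset of row entries is unique is prominent. The partition into classes of equal rows is closed, so a prominent action has no twin.

**Example 1 (cont.):** Here $A_1$ is the identity, so every $E_B$ is a letter. Only the partition into singletons is closed, and all actions are prominent.

**Example 2 (cont.):** With numerical payoffs, both actions are prominent. In win/lose cooperation the rows are equal, so neither is. The two actions are not twins, since their columns differ.

## 3 Stochastic games and the cost of a convention

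### 3.1 Local rules

At each *iteration* an independent, uniformly random pair of the $n$ agents meets and plays $g$. The iterations are grouped into consecutive *rounds* of $n$ iterations.

**Definition 5 [rule]:** Agent $i$ refers to the actions by labels $1,\dots,s$, through a hidden bijection $\pi_i$ from labels to $S$. The $\pi_i$ are independent and uniform. The agent's *history* lists the round number, the label played and the payoff for each of its meetings. A *rule*, common to all agents, selects a label as a function of the history, the current round number and a private random seed. The rule may depend on $n$ and $g$.

The hidden bijections express obliviousness. A selection function that commutes with renaming of actions, started from independent uniform actions, is unaffected by them. Definition 5 therefore includes the local selection functions of [17, Definition 6] with such a start. The clock is of the kind needed for the periodic updates studied there. Exact iteration numbers are not available, so the variant of HCR whose memory window is measured in exact iterations is not covered.

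An agent *intends*, at time $\tau$, the action it would play if it were chosen at iteration $\tau+1$. Let $p_\tau(a)$ be the fraction of agents that intend $a$.

**Definition 6 [complexity]:** For $0<\epsilon<1$, let $T_\epsilon(n)$ be the least $T$ for which some rule achieves the following with probability at least $1-\epsilon$: for some acceptable $a$, we have $p_\tau(a)=1$ for all $\tau\ge T$. If there is no such $T$, then $T_\epsilon(n)=\infty$.

Below, $g$, $\theta$ and $\epsilon$ are fixed and $n$ is sufficiently large. All proofs are in the Appendix.

### 3.2 The classification

**Theorem 1:** For every game and threshold, exactly one of the following holds.

1. Some acceptable action is prominent. Then $T_\epsilon(n)=\Theta(n\log n)$.
2. No acceptable action is prominent, but some acceptable action has no twin. Then $T_\epsilon(n)\ge n^{1+1/(4s)}$ and $T_\epsilon(n)=O(n^2\log^{15}n)$.
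3. Every acceptable action has a twin. Then $T_\epsilon(n)=\infty$.

Each of the two upper bounds is attained by a rule that depends only on $n$, $s$ and $\epsilon$.

The middle case disappears in two familiar families of games.

**Corollary 1:** If $u(a,b)=u(b,a)$ for all $a,b$, or $u(a,b)=-u(b,a)$ for all $a,b$, then $T_\epsilon(n)$ is either $\Theta(n\log n)$ or infinite.

### 3.3 The efficiency of cooperation

**Theorem 2:** If every acceptable action has the same row as some other action, then $T_\epsilon(n)=\Omega(n^2/\log^3n)$.

**Corollary 2:** Let $\theta$ be the maximin value. Coordination has complexity $\Theta(n\log n)$, and so does the prisoners' dilemma of Example 2 with numerical payoffs. For win/lose cooperation, $T_\epsilon(n)$ is $\Omega(n^2/\log^3n)$ and $O(n^2\log^{15}n)$.

So slow cooperation can be cured by a better rule, but only by one that looks at the sizes of the payoffs. An agent that sees only wins and losses has to discover which of its actions helps others, and it can do so only through its own small effect on the population.

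### 3.4 Intermediate rates

**Theorem 3:** For every rational $\alpha\in(0,1/2]$ there is a game with exactly one rational convention for which, with $\theta$ the maximin value,

$$T_\epsilon(n)=\Omega(n^{1+\alpha}/\log^4n)\qquad\text{and}\qquad T_\epsilon(n)\le n^{1+\alpha}(\log n)^{O(1)}.$$

The polynomial lower bounds of Theorems 1–3 also exclude partial success. With probability $1-o(1)$, no acceptable action is intended by more than two thirds of the agents at any time before the stated bound.

## 4 The population and the solitary agent

The lower bounds must allow for agents that use their actions to communicate. One agent can influence everybody within $O(\log n)$ rounds, so the agents cannot simply be treated as independent. We compare them instead with a single agent in an environment that does not react.

**Definition 7 [solitary agent]:** Let $q=(q_0,q_1,\dots)$ be a fixed sequence of distributions on $S$. The *solitary agent* has its own random labeling and seed, and follows the rule. At iteration $\tau+1$, independently with probability $2/n$, it plays against an action drawn from $q_\tau$. We write $R_\tau[q]$ for the distribution of the action it intends at time $\tau$.

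**Theorem 4:** There is a constant $C$, depending only on $s$, such that for every rule and every integer $1\le t\le n$, with probability at least $1-C/\log n$,

$$\Big|\sqrt{p_\tau(a)}-\sqrt{R_\tau[p](a)}\Big|\le C\sqrt{\frac{t\log^3n}{n}}\qquad\text{for all }\tau\le tn,\ a\in S .$$

Here $R_\tau[p]$ is evaluated at the realized sequence $p$.

The theorem does not predict the trajectory, which may be unstable and random. It says that whichever trajectory occurs is nearly reproduced by an outsider who is exposed to it and has no influence on it. Each of our polynomial lower bounds thereby reduces to a calculation about one agent.

## 5 Discussion and Related work

The model, the two questions and the $\Omega(n\log n)$ bound come from [17]. Later rigorous work on the speed of cooperation treats particular rules. Dyer et al. [10] show that win-stay lose-shift is fast on cycles and exponentially slow on complete graphs, and Mossel and Roch [15] show that it is slow on certain trees. Payoff-based rules such as that of Marden, Young and Pao [14] select efficient outcomes in the sense of stochastic stability, which is a long-run notion. Win/lose cooperation is the "minimal social situation" of social psychology [12].

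Optimal coordination without a common language was introduced by Crawford and Haller [8] and developed by Kuusisto and Rönnholm [13]; see also Brafman and Tennenholtz [7]. There the same players meet repeatedly, so the difficulty of being one anonymous agent among many does not arise.

In distributed computing, agreement on one of two visible opinions takes $O(n\log n)$ meetings [2]. Recently d'Amore et al. [9] proved nearly tight bounds for label-symmetric rules that use only the current opinion and the current samples. The closest earlier lower bound we know for unrestricted memory is that of Boczkowski et al. [5], who show that spreading a bit from a few sources through noisy observations is slow. Our model has neither a source nor observation noise, and the obstacle is the payoff matrix itself. We know of no earlier classification of games by the cost of their conventions.

Several of our tools are borrowed. Limits on symmetry breaking through indistinguishability classes go back to Angluin [1]. Amplifying a weak bias through anonymous meetings appears in [11]. Correlating a private perturbation with a broadcast outcome is a standard device of reinforcement learning [18], and its cost is known to grow with the number of agents [3]. Classical mean-field estimates such as [4] concern finitely many states, and their bounds deteriorate exponentially with the horizon. Theorem 4 avoids this by comparing the trajectory with the response to itself.

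Our results have limits. The slow classes require ties among payoffs, which are exceptional for real-valued payoffs but unavoidable under coarse feedback. Agents are assumed to follow the rule, and we make no claim about incentives. The constants grow rapidly with $s$. We do not determine the exponent of every game in the middle class. Our upper bounds use the round clock, and our lower bounds do not cover exact iteration numbers.

## 6 Summary

For oblivious, payoff-based rules with a round clock, we determined which conventions of a symmetric two-person game can emerge, and which of them can emerge in $O(n\log n)$ meetings. The remaining attainable conventions cost a higher power of $n$. Every rational exponent in $(1,3/2]$ occurs, and the largest possible exponent, 2, is that of win/lose cooperation.

## Appendix: Proofs of Theorems

Write $L=\ln n$. Constants may depend on $g$ and $\epsilon$, but not on $n$ or on the rule. In the proof of Theorem 4 they depend only on $s$. "With high probability" (whp) means with failure probability $O(n^{-10})$, and we combine at most $O(n^3)$ such events. Norms are Euclidean unless marked. Given a partition $P$, we write $V=V_P$, and $\Pi$ is the orthogonal projection onto $V^\perp$, which subtracts block averages.

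Besides the Chernoff and Hoeffding bounds and the central limit theorem (CLT), we use two known results.

- *Efron–Stein inequality* [6]. If $N$ is a function of independent variables and $N^{(j)}$ results from resampling the $j$th, then $\operatorname{Var}N\le\sum_j\mathbb E(N-N^{(j)})_+^2$.
- *Levitzki's theorem* [16]. A multiplicative semigroup of nilpotent linear maps of a $d$-dimensional space can be simultaneously triangularized. Hence every product of $d$ of its members is zero.

We begin with Theorem 4, since the other lower bounds depend on it.

### Proof of Theorem 4:

The *state* of an agent consists of its labeling, seed and history. Put $T=tn$. We find a small family of sequences, one of which is close to $p$, and prove a concentration bound for each member of the family.

**Step 1: a small family of environments.** Cut $\{0,\dots,T-1\}$ into $O(t)$ segments of length at most $n/8$, such that within a segment all the iterations $\tau+1$ belong to one round. In a segment starting at $\tau_0$, let $\bar p_\tau$ be the expectation of $p_\tau$ given the states at time $\tau_0$.

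Let $I+\mathcal D$ be the one-step transition operator of the population in this round. A random pair touches $k$ given agents with probability at most $2k/n$. So if $F$ depends on at most $k$ agents, then $\mathcal DF$ is a sum of functions of at most $k+1$ agents, whose sup norms total at most $(4k/n)\|F\|_\infty$. The fraction $F$ of agents intending $a$ is an average of one-agent functions, and therefore $\|\mathcal D^kF\|_\infty\le k!\,(4/n)^k$. The binomial expansion of $(I+\mathcal D)^m$ gives

$$\bar p_{\tau_0+m}(a)=\sum_{k\ge0}b_k(a)\,m(m-1)\cdots(m-k+1)\,(4/n)^k,\qquad |b_k(a)|\le1,$$

where $b_k(a)$ does not depend on $m$.

The multiplier of $b_k(a)$ is at most $2^{-k}$. Hence the numbers $b_k(a)$ with $k\le\log_2n$, rounded to multiples of $1/n$, determine $\bar p$ on the segment to within $O(1/n)$. There are $e^{O(L^2)}$ rounded lists. For each list that can occur, fix one sequence $\bar p$ producing it, and mix that sequence with weight $1/n$ of the uniform distribution.

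Concatenating over segments gives a deterministic family $\mathcal N$ with $\log|\mathcal N|=O(tL^2)$, and a random member $q^*\in\mathcal N$. On each segment $q^*$ is determined by the states at the start of the segment, and

$$q^*_\tau(a)\ge\frac1{sn},\qquad |q^*_\tau(a)-\bar p_\tau(a)|=O(1/n).$$

**Step 2: $q^*$ is close to $p$.** Condition on the states at time $\tau_0$. Then $N=np_{\tau_0+m}(a)$ is a function of $m\le n/8$ independent pairs $e_1,\dots,e_m$.

Starting from one agent, scan the pairs forward or backward in time, and add both members of any pair that touches the current set. The chance of at least $k$ touches is at most $\binom mk\prod_{l\le k}(2l/n)\le4^{-k}$. So for some $\ell=O(L)$, except with probability $n^{-3}$, all these scans have fewer than $\ell$ touches.

Let $D_j(i)$ be the set obtained from $i$ by scanning $e_m,\dots,e_{j+1}$. Replacing $e_j$ by $e'_j$ can affect the final state of $i$ only if $e_j\cup e_j'$ meets $D_j(i)$. Outside the exceptional event this holds for at most $4\ell$ agents, so

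$$(N-N^{(j)})_+^2\le4\ell\sum_{i\text{ intends }a}\mathbf 1[e_j\cup e'_j\text{ meets }D_j(i)].$$

For fixed $i$, the pair $e_j$ meets $D_j(i)$ for fewer than $\ell$ indices $j$. The pair $e'_j$ does so for at most $2m\ell/n\le\ell$ indices in expectation. By Efron–Stein, $\operatorname{Var}N\le8\ell^2\,\mathbb EN+1$.

Write $\chi^2(p\|q)=\sum_a(p(a)-q(a))^2/q(a)$. Since $\bar p_\tau(a)=O(q^*_\tau(a))$, the variance bound gives $\mathbb E\chi^2(p_\tau\|q_\tau^*)=O(L^2/n)$. Let $p_\tau^{-i}$ be the distribution of intentions among the agents other than $i$, and put

$$\kappa_\tau(q)=\max_i\chi^2(p^{-i}_\tau\|q_\tau).$$

By convexity, and because $q^*_\tau\ge1/(sn)$,

$$\chi^2(p_\tau\|q^*_\tau)\le\kappa_\tau(q^*)\le2\chi^2(p_\tau\|q^*_\tau)+O(1/n).$$

By Markov's inequality, with probability $1-O(1/L)$,

$$\sum_{\tau<T}\kappa_\tau(q^*)\le tL^3.\tag{1}$$

**Step 3: concentration for a fixed environment.** Fix $q\in\mathcal N$, a time $\sigma\le T$, an action $a$ and $|\lambda|\le1$. For the solitary agent in environment $q$, let $h_\tau(z)\in[1/e,e]$ be the expectation of $\exp(\lambda\mathbf 1[\text{it intends }a\text{ at time }\sigma])$ when it is in state $z$ at time $\tau$. In the real population, with states $Z_i$ at time $\tau$, put

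$$W_\tau=\prod_ih_\tau(Z_i)^{1/4}.$$

Let $Z_i\circ b$ be the state after a meeting with an opponent playing $b$. Define

$$c_i(b)=\frac{h_{\tau+1}(Z_i\circ b)}{h_{\tau+1}(Z_i)},\qquad \bar c_i=\sum_bq_\tau(b)c_i(b),\qquad \bar c=\frac1n\sum_i\bar c_i .$$

These numbers lie in $[e^{-2},e^2]$, and $h_\tau(Z_i)=h_{\tau+1}(Z_i)\big(1+\frac2n(\bar c_i-1)\big)$. If agents $i$ and $j$, intending $a_i$ and $a_j$, meet next, then

$$W_{\tau+1}/W_\tau=\big(c_i(a_j)c_j(a_i)\big)^{1/4}\exp\big(-(\bar c-1)/2+O(1/n)\big).$$

By $(xy)^{1/4}\le(\sqrt x+\sqrt y)/2$ and Cauchy–Schwarz, the first factor has conditional expectation at most

$$\frac1n\sum_i\sum_bp^{-i}_\tau(b)\sqrt{c_i(b)}\le\sqrt{\bar c\,(1+\kappa_\tau(q))}\le e^{(\bar c-1+\kappa_\tau(q))/2}.$$

So $W_\tau\exp\big(-\frac12\sum_{\tau'<\tau}\kappa_{\tau'}(q)-C\tau/n\big)$ is a supermartingale for a suitable constant $C$.

Write $R=R_\sigma[q](a)$. We have $W_\sigma=e^{n\lambda p_\sigma(a)/4}$. Independence of the initial states and Jensen's inequality give $\mathbb EW_0\le e^{nR(e^\lambda-1)/4}$. Apply Markov's inequality and a union bound over $q$, $\sigma$, $a$ and $\lambda\in\{\pm2^{-k}:0\le k\le\log_2n\}$. With probability $1-O(1/n)$, for all these choices,

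$$\lambda p_\sigma(a)\le R(e^\lambda-1)+\frac2n\sum_{\tau<T}\kappa_\tau(q)+O(tL^2/n).$$

Take $q=q^*$ and use (1). For some $\xi=\Theta(tL^3/n)$ we obtain $\lambda(p_\sigma(a)-R)\le\lambda^2R+\xi$. Choosing $|\lambda|$ within a factor two of $\min(1,\sqrt{\xi/R})$ gives $|p_\sigma(a)-R|=O(\sqrt{\xi R}+\xi)$. Hence $|\sqrt{p_\sigma(a)}-\sqrt R|=O(\sqrt\xi)$.

**Step 4: from $q^*$ to $p$.** The inputs of the solitary agent at different iterations are independent. The squared Hellinger distance $\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$ is subadditive over products, does not increase under randomized maps, and is at most $\chi^2$. Its value between $R_\sigma[p]$ and $R_\sigma[q^*]$ is therefore at most $\frac2n\sum_\tau\chi^2(p_\tau\|q_\tau^*)\le2tL^3/n$. ∎

### Proof of Theorem 2:

Suppose $a\ne a'$ have equal rows. Exchanging them in the labeling of the solitary agent leaves its history unchanged. So $R_\tau[q](a)=R_\tau[q](a')\le1/2$ for every $q$. Apply Theorem 4 with $t=\lfloor cn/L^3\rfloor$ for a small constant $c$. With probability $1-o(1)$, we get $p_\tau(a)\le2/3$ for all $\tau\le tn$. ∎

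### Proof of Theorem 1, lower bounds:

**Case 1.** This is the coupon-collector argument of [17]. After $\frac14nL$ iterations, with probability $1-o(1)$, at least $n^{1/3}$ agents have met nobody. Their intentions are independent and uniform.

**Case 3.** Let $a,a'$ be twins. Exchanging them in the labelings of any set of agents preserves the probability measure and every history. At a given time, at most one of the $2^n$ labelings so related makes everybody intend $a$. The success probability is therefore at most $s2^{-n}$.

**Case 2.** Let $a$ be acceptable, and let $P$ be a closed partition in which $a$ is not alone in its block. Put $U_0=\mathbb R^S$, and let $U_j$ be the span of $V$ and the images of all products of $j$ letters. Each letter maps $U_j$ into $U_{j+1}$, and $U_{s-1}=V$.

We first expand the solitary response at a time $\sigma\le tn$. Write $q_\tau=\tilde q_\tau+\delta_\tau$ with $\delta_\tau=\Pi q_\tau$, so that $\tilde q_\tau$ is a distribution in $V$. Let $d=\max_{\tau<\sigma}\|\delta_\tau\|_1$, and assume $2td\le1$. By multilinearity, $R_\sigma[q]=\sum_JR_J$, summed over sets $J$ of steps. In $R_J$ the input at a step $\tau\in J$ has the signed law $\frac2n\delta_\tau$, and the other steps use $\tilde q$. The terms with $|J|\ge2$ have total norm at most $\sum_{k\ge2}(2td)^k/k!\le(2td)^2$.

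For the remaining terms, condition on the block of each label. Since $A_v\tilde q_\tau\in V$, the steps outside $J$ depend on $\pi$ only through this information. In particular $R_\emptyset\in V$.

For $J=\{\tau\}$, separate the cases according to the label $l$ used at that step, the payoff $v$ received, and the label $l'$ finally intended. This writes $R_{\{\tau\}}$ as a combination, with nonnegative weights totalling at most $2s^2/n$, of vectors

$$b\mapsto\mathbb E_\pi\big[(A_v\delta_\tau)(\pi l)\,\mathbf 1[\pi l'=b]\big].$$

Let $B$ be the block of $l'$. Modulo $V$, this vector is a multiple of $E_BA_v\delta_\tau$. The multiple is $1/|B|$ if $l=l'$, is $-1/(|B|(|B|-1))$ if $l$ is another label of $B$, and is zero otherwise. Consequently, for $j\ge1$,

$$\operatorname{dist}(R_\sigma[q],U_j)\le C_1t\max_{\tau<\sigma}\operatorname{dist}(q_\tau,U_{j-1})+(2td)^2.\tag{2}$$

Now take $t=\lceil n^{1/(4s)}\rceil$. By Theorem 4, with probability $1-o(1)$, we have $\|p_\sigma-R_\sigma[p]\|\le\eta$ for all $\sigma\le tn$, where $\eta=\Theta(\sqrt{tL^3/n})$. Put $K=C_1+1$. We claim that on this event

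$$\operatorname{dist}(p_\sigma,U_j)\le3\eta(Kt)^{j-1}\qquad(1\le j\le s-1).$$

Suppose the claim holds before time $\sigma$. The case $j=s-1$ gives $td=O(\eta t^{s-1})$. Since $\eta t^{2s-2}=o(1)$, we have $(2td)^2\le\eta$. Then (2) bounds the distance at time $\sigma$ by $2\eta$ for $j=1$, and by $2\eta+3C_1t\eta(Kt)^{j-2}$ for $j\ge2$. This proves the claim.

Thus $\operatorname{dist}(p_\sigma,V)=o(1)$, and $p_\sigma(a)\le\frac12+o(1)$ for all $\sigma\le tn$. This holds for each acceptable $a$. ∎

### Proof of Theorem 1, upper bounds:

We first allow public random coins, and remove them at the end. An agent stores vectors by its own labels, but we index them by the true actions. We write $\mathbf 1_D$ for the indicator vector of $D$, and $\mathbf 1=\mathbf 1_S$.

**Exchanges.** A *signal* is a vector in $[-1,1]^S$ with sum zero. Suppose each agent $i$ holds a signal $z_i$, and let $\bar z$ be their average. An *exchange of length $m$* lasts $2m$ rounds. At each meeting in the first $m$ rounds, agent $i$ tosses a fair coin. It either *probes*, by playing a uniform action, or plays each $a$ with probability $(1+z_i(a))/s$. In the last $m$ rounds it does the same with $-z_i$.

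Let $N_i^\pm(a,v)$ count its probes of $a$ that paid $v$ in the two halves. Put $\bar z^{-i}=(n\bar z-z_i)/(n-1)=\bar z+O(1/n)$. The two counts are independent binomials with $mn$ trials and means

$$\frac m{s^2}\big(A_v\mathbf 1\pm\tfrac12A_v\bar z^{-i}\big)(a).$$

Define $Y_i^v(a)=\frac{s^2}m\big(N_i^+(a,v)-N_i^-(a,v)\big)$. Then

$$\mathbb EY_i^v=A_v\bar z^{-i},\qquad \|Y_i^v-\mathbb EY_i^v\|=O(\sqrt{L/m})\ \text{ whp if }m\ge L.\tag{3}$$

The iterations of an exchange, together with the coins used in them, are independent. Each contributes $O(1/m)$ to the estimates of two agents. So for fixed bounded weights $c_i$, Hoeffding's inequality gives whp

$$\frac1n\sum_ic_i\big(Y_i^v-\mathbb EY_i^v\big)=O\big(\sqrt{L/(mn)}\big).\tag{4}$$

**Shared partitions.** An ordered partition of $S$ is *shared* if every agent knows the index of the block of each of its labels.

The agents begin with an exchange of length $CL$ with zero signals. Whp, rounding $s^2N_i^+/m$ tells every agent all the integers $(A_v\mathbf 1)(a)$. The partition by multisets of row entries is then shared. All later partitions refine it, so $A_v\mathbf 1\in V$ from now on. The agents also learn the set of payoff values, and replace payoffs by their ranks. For a given $s$, this leaves finitely many games.

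**Lemma 1 [reading]:** Let $P$ be shared, let $n^{-1/2}\le\Delta\le1$, and let $\rho>0$ be constant. In $O(L/\Delta^2)$ rounds, except with probability $2s^3\rho+o(1)$, the agents can share a refinement of $P$ that separates $a$ from $a'$ whenever $|(A_v\bar z)(a)-(A_v\bar z)(a')|\ge\Delta$ for some $v$.

*Proof.* By (3), one exchange gives every agent all the numbers $(A_v\bar z)(a)$ to within $\rho\Delta$. With a public uniform $U\in[0,1]$, each agent splits the blocks according to the tuple $(\lfloor Y_i^v(a)/\Delta+U\rfloor)_v$, in lexicographic order. Everybody obtains the tuples of the exact values, unless one of the at most $s^3$ numbers $(A_v\bar z)(a)/\Delta+U$ is within $\rho$ of an integer. ∎

**Lemma 2 [amplification]:** Let $P$ be shared and not closed. There are constants $c,\Delta\in(0,1]$ and a procedure of $O(L)$ rounds, depending on $(g,P)$, which with probability at least $c$ produces signals such that some $A_v\bar z$ varies by at least $\Delta$ on a block of $P$.

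*Proof.* If $P$ is not equitable, some integer vector $A_v\mathbf 1_D$, with $D$ a block, lies outside $V$. Every agent takes $z_i=\mathbf 1_D-(|D|/s)\mathbf 1$.

Now let $P$ be equitable. Every letter $Q$ satisfies $\Pi Q=\Pi Q\Pi$. Let $\tilde Q$ be the restriction of $\Pi Q$ to $V^\perp$. Since $P$ is not closed, some product of $s-1\ge\dim V^\perp$ of these maps is nonzero. By Levitzki's theorem, some product $W=\tilde Q_r\cdots\tilde Q_1$ is not nilpotent.

*Applying a letter.* To apply $Q=E_BA_v$, run an exchange of constant length $m$. Put $\phi=m^{-1/2}$, and replace $z_i$ by $\frac12\Pi E_B\sigma_i$, where

$$\sigma_i(a)=\sin\big(\phi\,(N_i^+(a,v)-N_i^-(a,v))\big).$$

Let $\beta\le s$ be the value of $A_v\mathbf 1$ on $B$. The characteristic function of the binomial distribution gives, for $a\in B$,

$$\mathbb E\sigma_i(a)=e^{-2m\beta(1-\cos\phi)/s^2}\,\sin\!\Big(\frac{m\sin\phi}{s^2}(A_v\bar z)(a)\Big)+O(1/n).$$

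The exponential factor lies in $[1/e,1]$, and $m\sin\phi\to\infty$ as $m\to\infty$. Resampling one iteration changes the new average by $O(1/n)$. By Efron–Stein, the new average is therefore $F_Q(\bar z)$ plus an error of expected norm $O(n^{-1/2})$. Here $F_Q$ is a smooth Lipschitz map of $V^\perp$, independent of $n$, with $F_Q(0)=0$. Its derivative at $0$ is $\tilde Q$ times a positive number that tends to infinity with $m$.

A *sweep* applies $Q_1,\dots,Q_r$ in turn. The average $x_k$ after $k$ sweeps satisfies

$$x_{k+1}=Mx_k+O(\|x_k\|^2)+\zeta_k,\qquad \mathbb E\big[\|\zeta_k\|\mid\text{past}\big]=O(n^{-1/2}),$$

where $M$ is a positive multiple of $W$. Fix $m$ so that the spectral radius $\varrho$ of $M$ exceeds 1.

*Growth.* Put $h_k=\|M^k\|$. By the Jordan form, $h_k=\Theta((k+1)^d\varrho^k)$ for some $d\ge0$. Hence $h_{k-1-j}=O(h_k\varrho^{-j})$ and $\sum_{j<k}h_{k-1-j}h_j^2=O(h_k^2)$.

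Given the initial signals, Markov's inequality shows that $\sum_j\varrho^{-j}\|\zeta_j\|=O(n^{-1/2})$ with probability at least $1/2$. On this event, unrolling the recursion gives, for all $k$,

$$\|x_k-M^kx_0\|\le C_1h_kn^{-1/2}+C\sum_{j<k}h_{k-1-j}\|x_j\|^2.\tag{5}$$

The same bound holds for $\|Mx_{k-1}-M^kx_0\|$, which is the unrolled sum without its last term.

Put $\xi=16C_1n^{-1/2}$ and suppose $\|x_0\|\le\xi$. If $\|x_j\|\le2h_j\xi$ for all $j<k$, the right side of (5) is at most $h_k\xi/16+C_2(h_k\xi)^2$. Let $k^*+1$ be the first index with $h_k\xi>1/(16C_2)$. By induction, the right side of (5) is at most $h_k\xi/8$ for all $k\le k^*$. Moreover $1\le k^*=O(L)$ and $h_{k^*}\xi\ge1/(16C_2\|M\|)$.

Start each agent with $\frac12\Pi$ applied to an independent uniform sign vector. Let $y\in V^\perp$ be a unit vector with $\|M^{k^*}y\|=h_{k^*}$. The vector $\sqrt n\,x_0$ converges to a nondegenerate Gaussian on $V^\perp$, and the convergence is uniform over balls. So with probability bounded below, $\|x_0-\frac34\xi y\|\le\xi/4$. Then $\|x_0\|\le\xi$ and $\|M^{k^*}x_0\|\ge h_{k^*}\xi/2$, whence

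$$\|Mx_{k^*-1}\|\ge\tfrac38h_{k^*}\xi=\Omega(1).$$

It follows that $\|\tilde Q_1x_{k^*-1}\|=\Omega(1)$. The agents stop after $k^*-1$ sweeps. ∎

**The fast rule.** The agents make a constant number of attempts. In each, the public coins guess one of the finitely many pairs $(g,P)$ covered by Lemma 2. The agents run its procedure, followed by a reading at its scale $\Delta$. The procedure refers only to block indices and payoff ranks, and if these do not fit what the agents know, they use zero signals. A wrong guess does no harm, since Lemma 1 holds for arbitrary signals.

While the shared partition is not closed, each attempt has probability bounded below, independently of $\rho$, of producing signals that a successful reading turns into a strict refinement. There can be at most $s-1$ strict refinements. Choose the number of attempts large, and then $\rho$ small. With probability as close to 1 as we wish, the final partition is shared and refines a closed partition. Every prominent action is then a singleton block.

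In a *final stage*, all agents play each singleton block in turn for $CL$ rounds. Whp each agent sees all the corresponding payoffs $u(a,a)$. They adopt the best singleton forever, breaking ties by block order. In Case 1 this action is acceptable, and $O(L)$ rounds have been used.

**The slow rule: separating rows.** Let each agent take $z_i=\mathbf 1_{\{a_i\}}-\mathbf 1/s$, with $a_i$ uniform. Suppose $a$ and $a'$ lie in one block and have different rows. For some $v$, the functional $x\mapsto(A_vx)(a)-(A_vx)(a')$ is nonzero and vanishes on $\mathbf 1$. By the CLT, its absolute value at $\bar z$ exceeds $n^{-1/2}$ with probability bounded below. A reading at scale $n^{-1/2}$ takes $O(nL)$ rounds. After constantly many repetitions, with probability as close to 1 as we wish, each block of the shared partition consists of equal rows.

**The slow rule: separating columns.** Let $B$ be a shared block of equal rows. Let $f\in\{0,1\}^S$ be their common row in some $A_v$, and suppose $f$ is not constant. (The agents can tell, since they know $A_v\mathbf 1$.) We show how each agent can learn the value of $f$ at its own labels.

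In an exchange, let $Y_i$ be the average of $Y_i^v(a)$ over $a\in B$, so that $\mathbb EY_i=\langle f,\bar z^{-i}\rangle$. An action that is not a probe influences the $Y_i$ only through its $f$-value. So the joint law of the $Y_i$ depends on the signals only through the numbers $\langle f,z_j\rangle$, and the dependence is symmetric in the agents.

By private coins the agents split into groups $G$ and $H$, whp each of size at least $n/3$. A *channel on $G$* is a family of signals $(z_i)_{i\in G}$. Its *gain* is $\frac1n\sum_{i\in G}\langle f,z_i\rangle$.

**Lemma 3 [feedback]:** Suppose $G$ has a channel of gain at least $\gamma$, where $\gamma\in[n^{-1/2}/L,\,1]$ is known. Let $D$ be $S$ or a shared block, with $f$ not constant on $D$. There is a *trial* lasting $O(L^9/\gamma^2)$ rounds with the following properties.

(a) For $L\le K\le n$, $K$ trials give $H$ a channel supported on $D$ with gain $\Theta(\sqrt{K/n}/L)$, except with probability $O(1/K)$.

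(b) After $\lceil nL^2\rceil$ trials, with probability $1-o(1)$, every agent of $H$ knows $f$ on its labels in $D$.

*Proof.* In a trial, each $i\in H$ draws $a_i$ uniformly from $D$, and puts $r_i=\mathbf 1_{\{a_i\}}-\mathbf 1_D/|D|$ and $\varphi_i=\langle f,r_i\rangle$. The task of $G$ is to find the sign of $w_0=\frac1n\sum_{i\in H}\varphi_i$ and report it.

Put $\lambda=L^3/\gamma$, $m=\lceil\lambda^2L^2\rceil$ and $\nu=1/(4\lambda)$. All exchanges have length $m$, and "clip" means truncation to $[-1,1]$.

- In exchange 0, the agents of $H$ hold $r_i$ and those of $G$ hold 0.
- In exchange $k=1,\dots,\lceil L\rceil$, the agents of $H$ hold 0. Each $i\in G$ holds $\operatorname{clip}(\lambda Y_i)\,z_i$, where $Y_i$ comes from exchange $k-1$.
- The *decision* of $i\in G$ is the sign of its first $Y_i$ with $|Y_i|>2\nu$, or $+1$ if there is none.
- In one last exchange, $H$ holds 0 and each $i\in G$ holds $z_i$ times its decision. Each $i\in H$ takes the sign $Z_i\in\{\pm1\}$ of its $Y_i$, and records $X_i=Z_ir_i$.

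*The report is correct.* Let $w_k=\langle f,\bar z\rangle$ in exchange $k$, and let $\gamma'\ge\gamma$ be the true gain. By (3), whp every $Y_i$ in exchange $k$ is within $\nu$ of $w_k$. If $|w_k|\le3\nu$, nothing is clipped, and (3) and (4) give whp

$$w_{k+1}=\tfrac n{n-1}\lambda\gamma'w_k+O\big((nL)^{-1/2}\big)+\mathbf 1[k\ge1]\,O(\lambda/n).$$

The last term accounts for agents not meeting themselves. It is absent for $k=0$ because $G$ then holds zero signals.

Suppose $|w_0|\ge n^{-1/2}/L$. Then the first error is negligible against the main term, and $|w_1|\ge L^2n^{-1/2}/2$ if $|w_0|\le3\nu$. From then on, the ratio of the second error to the main term is $O(1/(n\gamma|w_k|))=O(1/L)$. So $w_k$ keeps its sign and grows by a factor of at least $L^3/2$ until $|w_k|>3\nu$, which happens within $L$ steps.

By that exchange every agent of $G$ has decided, and every decision equals $\operatorname{sign}w_0$. Since $\gamma>\nu$, every $Z_i$ equals $\operatorname{sign}w_0$ as well. The $\varphi_i$ are independent, identically distributed, bounded, centered and nondegenerate. Therefore

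$$\mathbb E[Z_iw_0]=\mathbb E|w_0|-O(n^{-1/2}/L)=\Theta(n^{-1/2}).$$

*Moments of the records.* Given the $r_i$ and the decisions, the $Z_i$ are exchangeable, with a law that depends only on the decisions. Let $\zeta$ and $\vartheta$ be the conditional means of $Z_i$ and of $Z_iZ_j$ for $i\ne j$.

The law of the decisions depends on the $r_i$ only through the $\varphi_i$, and symmetrically. So $\mathbb E[\zeta\mid a_i]$ is a function of $f(a_i)\in\{0,1\}$, the same for all $i$. With $\bar f$ the average of $f$ on $D$, it follows that

$$\mathbb EX_i=\mu\,(f-\bar f)\mathbf 1_D$$

for some number $\mu$. By symmetry, $\mathbb E\langle f,X_i\rangle=\mathbb E[\zeta\varphi_i]=\frac n{|H|}\mathbb E[\zeta w_0]$, and $\mathbb E[\zeta w_0]=\mathbb E[Z_iw_0]$. Hence $\mu=\Theta(n^{-1/2})$. Also

$$\mathbb E\Big(\sum_{H}\langle f,X_i\rangle\Big)^2=\mathbb E\Big[\vartheta\Big(\sum_H\varphi_i\Big)^2+(1-\vartheta)\sum_H\varphi_i^2\Big]=O(n).$$

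Repeated trials with the same channel are independent. Let $\Sigma_i$ be the sum of $K$ records. Whp $\Sigma_i=K\mu(f-\bar f)\mathbf 1_D+O(\sqrt{KL})$.

For (a), take the signals $\Sigma_i/(L\sqrt K)$. They lie in $[-1,1]^S$ whp, and an agent uses 0 otherwise. Chebyshev's inequality and the second moment above give the stated gain. For (b), the mean dominates the error, so the sign of $\Sigma_i(a)$ reveals $f(a)$. ∎

To start, each agent of $G$ takes $z_i=\mathbf 1_{\{a_i\}}-\mathbf 1/s$ with $a_i$ uniform. By the CLT, with probability $1-o(1)$ the gain has absolute value at least $\gamma_0=n^{-1/2}/L$. An exchange of length $\lceil nL^4\rceil$ reveals its sign, and the agents negate their signals if it is negative.

The two groups now improve each other's channels in turn. Put $\gamma_j=2^j\gamma_0$. While $\gamma_j\le L^{-2}$, the group holding a channel of gain at least $\gamma_j$ serves $K=\lfloor nL^4\gamma_j^2\rfloor$ trials with $D=S$. By Lemma 3(a), the other group obtains gain $\Theta(L\gamma_j)\ge\gamma_{j+1}$. Each of the $O(L)$ stages takes $O(nL^{13})$ rounds, and the failure probabilities sum to $\sum_jO(4^{-j}L^{-2})=o(1)$.

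At the end both groups have channels of gain at least $L^{-2}/2$. Lemma 3(b), applied to each group, teaches $f$ to everybody in $O(nL^{15})$ rounds.

Do this for every block of equal rows and every $v$, and refine the partition by the values learned. Any two actions still in one block are twins. The final stage of the fast rule now finds an acceptable action in Case 2. The total is $O(n^2L^{15})$ iterations.

**Removing the public coins.** Neither rule uses $g$ or $\theta$. Let $N_s$ be the number of games on $s$ actions whose payoffs are ranks. Choose the constants so that, for each of them, the rule fails with probability at most $\epsilon/N_s$ to reach a convention at least as good as every prominent action (for the slow rule, every action without a twin). Games with no such action impose no requirement. The sum of the failure probabilities has expectation at most $\epsilon$ over the public coins. Fix an outcome of the coins for which this sum is at most $\epsilon$, and build it into the rule. ∎

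### Proof of Theorem 3:

**A weighted tree.** In a rooted tree, give each leaf the weight $1-\alpha$, and each other node $x$ the weight

$$w(x)=\sum_{y\text{ child of }x}(w(y)-\alpha).$$

We need a tree whose root has a single child $y_*$, with $w(y_*)=\alpha$, and in which all non-root weights lie in $[\alpha,1-\alpha]$. The root then has weight 0.

For $\alpha=1/2$, let $y_*$ be a leaf. Otherwise put $\delta=1-2\alpha$ and let $x_0$ be a leaf. Let $x_{j+1}$ have as children $x_j$ and $d_j$ new leaves, where $d_j\ge0$ is least such that $w(x_{j+1})=w(x_j)-\alpha+d_j\delta\ge\alpha$. For $j\ge1$ we have $w(x_j)\in[\alpha,\alpha+\delta)$ and $w(x_j)\equiv\alpha-j\alpha\pmod\delta$. Since $\alpha$ is rational, some $j\ge1$ has $j\alpha\in\delta\mathbb Z$. Then $w(x_j)=\alpha$, and we take $y_*=x_j$.

**The game.** Each node $x$ has its own block of actions $B_x$. For a leaf, $B_x$ is a copy of $\{\pm1\}$. Otherwise $B_x$ consists of the sign vectors $a=(a_y)$ indexed by the children $y$ of $x$. Let $\psi(a)$ be the product of the coordinates of $a$. Add two singleton blocks $\{o_+\}$ and $\{o_-\}$, with $\psi(o_\pm)=\pm1$.

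Assign distinct multiples of 3 to the blocks, the largest to the root, and let $c(a)$ be the number assigned to the block of $a$. Define

$$u(a,b)=\begin{cases}c(a)+a_y\psi(b)&\text{if }a\in B_x,\ b\in B_y,\ y\text{ a child of }x,\\ c(a)+\psi(b)&\text{otherwise.}\end{cases}$$

The maximin value is $\max c-1$, and $u(a,a)=c(a)+\psi(a)$. So the only rational convention is the root action $a^*$ with $\psi(a^*)=1$.

**Lower bound.** For a distribution $p$, put

$$\nu_x(p)=\frac{|\langle\psi\mathbf 1_{B_x},p\rangle|}{\sqrt{p(B_x)}},$$

with $0/0=0$. Differentiation shows that this is a 3-Lipschitz function of the vector $\sqrt p$. We claim that for every $q$ and every $\sigma\le tn$, we have $\nu_x(R_\sigma[q])=0$ if $x$ is a leaf, and otherwise

$$\nu_x(R_\sigma[q])^2\le\prod_{y\text{ child of }x}4t\max_{\tau<\sigma}\nu_y(q_\tau)^2.\tag{6}$$

Generate the solitary agent's labeling from a uniform labeling $\pi'$, by multiplying each coordinate of each $B_x$ by an independent uniform sign. For a non-root node $y$, let $\zeta_y$ be the sign attached to coordinate $y$ of its parent's block. Let the *log* list the times of the meetings, the block of each opposing action $b$, and the value $\zeta_y\psi(b)$ whenever $b\in B_y$ with $y$ not the root.

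The agent's history can be simulated from $\pi'$, the log and independent coins. A payoff from the first line of the definition of $u$ is read off the log. For the second line, draw a fresh $\psi(b)$ from its law under $q_\tau$ given the block. This yields the correct joint law of labeling and history.

Given $\pi'$, the log and the coins, the signs are independent. The sign attached to a leaf's own coordinate remains uniform, which proves the claim for leaves. Otherwise put $m_y=\mathbb E[\zeta_y\mid\text{log}]$. If the intended action lies in $B_x$, its $\psi$-value is a known sign times $\prod_y\zeta_y$. Cauchy–Schwarz therefore gives $\nu_x(R_\sigma[q])^2\le\mathbb E\prod_ym_y^2$.

Let $\beta_{\tau,y}$ be the mean of $\psi$ under $q_\tau$ conditioned on $B_y$. Given the times and blocks, the $m_y$ are independent. An observation of $\zeta_y$ at step $\tau$ carries at most $\beta_{\tau,y}^2$ nats of mutual information, and the observations are independent given $\zeta_y$. By Pinsker's inequality, the conditional mean of $m_y^2$ is at most $2\sum\beta_{\tau,y}^2$, summed over the meetings with block $B_y$.

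Multiply these bounds and take expectations. Distinct children use distinct steps, and steps are independent, so

$$\mathbb E\prod_ym_y^2\le\prod_y2\sum_{\tau<\sigma}\frac2n\,q_\tau(B_y)\beta_{\tau,y}^2 .$$

Since $q_\tau(B_y)\beta_{\tau,y}^2=\nu_y(q_\tau)^2$, this proves (6).

Take $t=\lfloor n^\alpha/L^4\rfloor$ and put $N_x=\max_{\tau\le tn}\nu_x(p_\tau)^2$. On the event of Theorem 4,

$$N_x\le O(n^{\alpha-1}/L)+2\prod_y4tN_y,$$

where the product is absent for leaves. Since $w(x)\le1-\alpha$, induction up the tree gives $N_x=O(n^{-w(x)}/L)$. At the root this is $o(1)$. The shares of the two root actions therefore differ by $o(1)$, and $p_\tau(a^*)\le\frac12+o(1)$ for all $\tau\le tn$.

**Upper bound.** The initial exchange makes the blocks shared, and the offsets $c$ identify them. For each non-root node $y$ we construct, with probability $1-o(1)$, signals $z^y_i$ supported on $B_y$ such that $\gamma_y=\langle\psi,\bar z^y\rangle$ satisfies

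$$n^{-w(y)/2}L^{-O(1)}\le\gamma_y\le n^{-w(y)/2}.\tag{7}$$

For a leaf, use Lemma 3(a) with $B=\{o_+\}$, $f=(1+\psi)/2$, $D=B_y$ and $K=\lceil n^\alpha\rceil$. The signals $\mathbf 1_{\{o_+\}}-\mathbf 1_{\{o_-\}}$ form a channel on $G$ of gain at least $1/3$. With $z_i^y=0$ on $G$, we get $\gamma_y=\Theta(n^{-(1-\alpha)/2}/L)$ in $O(n^\alpha L^9)$ rounds.

For any other non-root node $x$, run a separate exchange of length $m=\lceil n^\alpha\rceil$ with the signals of each child $y$. For $a\in B_x$, let $Y_{i,y}(a)$ be the resulting estimate for the payoff $c(a)+1$. By (3),

$$\mathbb EY_{i,y}(a)=\tfrac12a_y\big(\gamma_y+O(1/n)\big).\tag{8}$$

Put $\lambda=n^{\alpha/2}/L$ and, with coordinatewise operations,

$$z_i^x=\tfrac12\Pi\Big(\mathbf 1_{B_x}\prod_y\operatorname{clip}(\lambda Y_{i,y})\Big).$$

Since $w(y)\ge\alpha$, (3) and (7) show that whp there is no clipping. As $|\lambda Y_{i,y}(a)|=O(n^2)$ always, clipping changes each mean by $O(n^{-8})$. Given the children's signals, the exchanges are independent, so

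$$\mathbb E\gamma_x=(1+o(1))\,\frac{|B_x|}2\prod_y\frac{\lambda\gamma_y}2 .$$

This lies between $n^{-w(x)/2}L^{-O(1)}$ and $O(n^{-w(x)/2}/L)$. Resampling one iteration changes $\gamma_x$ by $O(\lambda/(mn))$, so Efron–Stein gives $\operatorname{Var}\gamma_x=O(1/n)$. This is negligible against the squared mean, because $w(x)\le1-\alpha$. So (7) holds for $x$.

Finally, run one exchange of length $n^\alpha L^{C}$, with $C$ large, using the signals of $y_*$. Equation (8) also holds for the root actions, and $w(y_*)=\alpha$. By (3) and (7), every agent reads off the sign $a_{y_*}=\psi(a)$ for both of its root labels. All agents then adopt $a^*$. ∎

### Proofs of the corollaries:

For Corollary 1, the hypothesis says that the transpose of each $A_v$ is again one of these matrices. Let $P$ be closed. Since $V$ is invariant under all the $A_v$, so is $V^\perp$. Each $A_v$ is a sum of letters, so long products of them vanish on $V^\perp$. Thus $A_v^{\mathsf T}A_v$ is symmetric and nilpotent on $V^\perp$, and therefore $A_v$ vanishes there. Actions in one block of $P$ consequently have equal columns, and by the hypothesis equal rows. So every action without a twin is prominent, and Case 2 of Theorem 1 cannot occur.

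Corollary 2 follows from Theorems 1 and 2 and the examples of Section 2.2. ∎
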